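# Online Fair Division: a no-show paradox for deterministic mechanisms that ignore losing bids

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online fair division with 0/1 utilities and three or more agents. Take any deterministic, non-wasteful mechanism whose outcome does not depend on losing bids. We prove that either some agent can gain items by withholding a single bid, or envy does not vanish as a fraction of the number of items that are bid for. In particular, no deterministic, non-wasteful and non-bossy mechanism is both strategy-proof and bounded envy free. These properties are compatible offline, and online with two agents.

## 1 Introduction

A food bank must hand out each donation before it knows what will be donated next. Aleksandrov, Aziz, Gaspers and Walsh [2015] studied two mechanisms for this problem. LIKE gives each item to a random bidder. It is strategy-proof, but its envy is unbounded. BALANCED LIKE favours the bidders with the fewest items. With 0/1 utilities, it keeps envy to one item and is strategy-proof for two agents. With three agents, however, a charity can end up with more food by declining to bid for food that it wants. In voting, this would be called a no-show paradox.

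Is this a defect of one mechanism, or is it the cost of correcting envy online? We show that it is unavoidable among deterministic, non-wasteful mechanisms that ignore losing bids. Such a mechanism may use the whole history of who received what, in any way at all. If it never rewards a withheld bid, then with three agents it cannot even keep envy sublinear in the number of items that are bid for. A similar conclusion holds if it may discard most of the items.

## 2 Online fair division

There are $k$ agents and $m$ items. Utilities are additive, and each agent has utility 0 or 1 for each item. At step $t$, a set $S_t$ of agents bids for item $t$. A sincere agent bids for exactly the items that she likes. An item is *wanted* if somebody bids for it, and $\ell$ denotes the number of wanted items.

A deterministic mechanism gives item $t$ to an agent in $S_t$, or discards it. The decision may depend on $S_1,\dots,S_t$ and on $m$. A mechanism is *non-wasteful* if it allocates every wanted item. We mostly need much less. A mechanism is *live* if, for every $n$, it allocates at least $n$ items whenever $\ell$ is sufficiently large.

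A bid is *losing* if the bidder does not get the item. A mechanism *ignores losing bids* if withdrawing a losing bid never changes the outcome for any item. This holds for any mechanism that ranks the agents using the time and the earlier allocations, and then serves the highest ranked bidder. Serial dictatorship is an example. So are LIKE and BALANCED LIKE, once we fix a tie-breaking order for each step.

The *envy* of agent $i$ for agent $j$ is $i$'s utility for $j$'s items minus her utility for her own. Let $g(\ell)$ be the largest envy that a mechanism produces, with sincere bids, on an instance with $\ell$ wanted items. The mechanism is *bounded envy free* if $g$ is bounded. It has *vanishing envy* if $g(\ell)/\ell\to0$. For a mechanism that simply skips unwanted items and does not use $m$, we can read $\ell$ as $m$.

## 3 Strategy-proofness

A mechanism is *strategy-proof* if no agent can gain by bidding insincerely, even when she knows all the other bids in advance. It is *monotone* if withdrawing one bid never increases the number of items that the bidder receives. Every strategy-proof mechanism is monotone.

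**Example 1.** Run BALANCED LIKE with ties going to the lower numbered agent, on the bids $\{1,2\},\{1,3\},\{1,2\}$ used by Aleksandrov *et al.* The winners are $1,3,2$. If agent 1 withholds her first bid, they are $2,1,1$.

A shorter memory does not cure this. Keep the agents in a queue, initially $1,2,3$. Serve the first bidder in the queue and send her to the back. On the bids
$$\{1,2\},\{1,3\},\{2,3\},\{1,3\},\{2,3\},\{1,2\}$$
the winners are $1,3,2,1,3,2$. If agent 1 withholds her first bid, they are $2,1,3,1,2,1$.

Ignoring losing bids follows from standard axioms. A mechanism is *non-bossy* if no agent can change the allocation without changing her own bundle [Satterthwaite and Sonnenschein, 1981]. It is *strongly group strategy-proof* if no coalition can misreport so that one member gains and none loses.

**Theorem 1.** *A deterministic mechanism ignores losing bids if it is strategy-proof and non-bossy, or if it is strongly group strategy-proof.*

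**Proof.** Let instance $I'$ arise from $I$ by withdrawing a losing bid of agent $i$. Either instance could describe her true utilities, and she does not win the item on which they differ. Strategy-proofness therefore gives her equally many items in both. The same holds if we replace all items after any given step by unwanted items. Hence she receives the same bundle in $I$ and $I'$. A non-bossy mechanism must then return the same allocation.

For the second claim, suppose the allocations differ. Make all items after the first difference unwanted. Some agent $j\neq i$ now has one more item in one instance than in the other, whilst $i$ is indifferent. The coalition $\{i,j\}$ can manipulate. $\Box$

## 4 Fairness

Our main result is the following.

**Theorem 2.** *With $k\ge3$ agents and 0/1 utilities, no deterministic mechanism that is live, monotone and ignores losing bids has vanishing envy. That is, for each such mechanism there is an $\epsilon>0$ with $g(\ell)\ge\epsilon\ell$ for infinitely many $\ell$.*

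Only three agents $a,b,c$ will ever bid. We study the sequence of winners when all three bid for everything. We then show that, by taking some uncontested items, $a$ can repeatedly rewind this sequence to a point at which $b$ is served before $c$. If $b$ keeps winning, then $c$ accumulates envy. If $c$ ever wins instead, we obtain a loop in which $b$ accumulates envy.

### 4.1 Removing the clock

Call a mechanism *plain* if it acts on finite sequences of non-empty subsets of $\{a,b,c\}$, and is online, non-wasteful, monotone and ignores losing bids. For such a mechanism, withdrawing the only bid for an item deletes that item from the sequence.

**Lemma 1.** *If a deterministic mechanism is live, monotone and ignores losing bids, then there is a plain mechanism whose envy on $\ell$ items is at most $g(\ell)$, for every $\ell$.*

**Proof.** Fix $L$ and take $m$ very large. For each $j\le L$, colour each set $T$ of $j$ time steps with a table. The table lists the mechanism's decisions for every way of placing $j$ non-empty subsets of $\{a,b,c\}$ at the steps in $T$, all other items being unwanted. The number of colours is bounded in terms of $L$.

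By Ramsey's theorem, there is a set $H$ of $L$ steps such that, for each $j\le L$, all $j$-subsets of $H$ have the same colour. These colours define an online mechanism on sequences of at most $L$ wanted items. It is monotone and ignores losing bids, since each comparison can be made between two instances whose wanted items lie in $H$.

Now let $L$ grow. By a diagonal argument, there is a subsequence along which the decision on every finite input is eventually constant. The limit mechanism is online, live and monotone, ignores losing bids, and has envy at most $g(\ell)$.

Suppose the limit discards an item $S$ after a sequence $x$. All bids for this item are losing. Withdrawing them one by one deletes the item and changes no other outcome. Thus a further copy of $S$ is also discarded, and so on for ever. This contradicts liveness, so the limit is non-wasteful. $\Box$

From now on we fix a plain mechanism. We identify an item with its set of bidders, and write $E=\{a,b,c\}$ and $B=\{b,c\}$. A letter such as $a$ stands for the item $\{a\}$, and a *word* is a sequence of letters. Powers denote repetition.

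Ignoring losing bids has two consequences. First, a past sequence of items affects the future only through its word of winners, so we identify the two. Second, the winner of an item would also win it against any subset of her rivals.

Write $x\succeq_i y$ if, in every continuation $\phi$, agent $i$ wins at least as many items of $\phi$ after $x$ as after $y$. Write $x\equiv_{ij}y$ if, for every word $u$, the item $\{i,j\}$ has the same winner after $xu$ as after $yu$. These relations are transitive, and the second is preserved by appending a word.

**Observation 1.**

1. *If $x\succeq_i y$, and each item of $\psi$ has a single bidder or no bid from $i$, then $x\psi\succeq_i y\psi$.*
2. *If $x\succeq_i y$ and $i$ wins $\{i,j\}$ after $yu$, for a word $u$, then she wins it after $xu$. Hence $x\succeq_i y$ and $x\succeq_j y$ together imply $x\equiv_{ij}y$.*

The first part holds because $i$ wins equally many items of $\psi$ in both cases. The second follows from the first.

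### 4.2 The run

The *run* is the infinite word of winners on $E,E,E,\dots$. Let $w_t$ be its prefix of length $t$. If envy vanishes, any two letter counts in $w_t$ differ by $o(t)$, so each letter has density $1/3$. We suppose that every letter occurs in the run, and choose $t_0$ so that all three occur in $w_{t_0}$.

**Lemma 2.** *Let $t\ge t_0$. If letter $t+1$ of the run is not $i$, then $w_{t+1}\succeq_i w_t$.*

**Proof.** Agent $i$ wins some item $s\le t$ of the run. Consider the sequence
$$E^{s-1}\;i\;E^{t-s+1}.$$
It arises from $E^{t+1}$ by withdrawing losing bids, so its word of winners is $w_{t+1}$. If $i$ withdraws her bid for item $s$, the sequence becomes $E^t$, with word $w_t$. She has equally many items in these two words. By monotonicity, she does at least as well in any continuation after $w_{t+1}$ as after $w_t$. $\Box$

**Lemma 3.** *Let $t_0\le t\le t'$, and let $M$ be the number of $a$'s among letters $t+1,\dots,t'$ of the run. Then $w_{t'}\succeq_a w_t\,a^M$.*

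**Proof.** Take $s$ with $t\le s<t'$, and $j\ge0$. If letter $s+1$ is $a$, then $w_{s+1}a^j=w_sa^{j+1}$. Otherwise, $w_{s+1}a^j\succeq_a w_sa^j$ by Lemma 2 and Observation 1. Chain these relations from $s=t'-1$ down to $s=t$. $\Box$

A *turn* is a stretch of the run, after position $t_0$, of the form $i\,j^n\,l$, where $i,j,l$ are distinct and $n\ge1$. Its *kind* is $(i,j,l,n)$. Every stretch after $t_0$ that contains all three letters contains a turn: take a shortest sub-stretch that contains all three. The *end* of a turn is the prefix of the run up to its last $j$.

We state the next two lemmas for turns $ab^nc$. They hold under any renaming of the agents. The first says that extra items given to $a$ at the start of such a turn leave no trace in later contests involving $b$ and one other agent.

**Lemma 4.** *Let $X=Rb^n$ be the end of a turn $ab^nc$, so that $R$ finishes with its $a$. For every $j\ge0$:*

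1. *after $Ra^j$, agent $b$ wins all of $B^n$;*
2. *$Ra^jb^n\equiv_{bc}X$ and $Ra^jb^n\equiv_{ab}X$.*

**Proof.** Write $R=R^-a$. By Lemma 2, $R\succeq_bR^-$ and $R\succeq_cR^-$. Appending $a^{j+1}$ gives
$$Ra^{j+1}\succeq_b Ra^j\qquad\text{and}\qquad Ra^{j+1}\succeq_c Ra^j. \tag{1}$$
Hence $Ra^j\equiv_{bc}R$ for all $j$. After $R$, the winners of $B^{n+1}$ are $b^nc$, as they are in the run. The same is therefore true after $Ra^j$. This proves the first claim and the first equivalence.

Agent $b$ wins $\{a,b\}$ after $R$. By (1), she also wins it after $Ra^j$. Now compare the sequences
$$Ra^j\;\{a,b\}\;B^n\qquad\text{and}\qquad Ra^j\;a\;B^n .$$
The second arises from the first when $b$ withdraws one bid. Their words of winners are $Ra^jb^nc$ and $Ra^{j+1}b^n$, in which $b$ has equally many items. Monotonicity and (1) give
$$Ra^jb^nc\;\succeq_b\;Ra^{j+1}b^n\;\succeq_b\;Ra^jb^n. \tag{2}$$

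We prove $Ra^jb^n\equiv_{ab}X$ by induction on $j$, the case $j=0$ being trivial. Lemma 2, applied to both $a$ and $b$, gives $Xc\equiv_{ab}X$. So, by the induction hypothesis, both outer terms of (2) are $\equiv_{ab}X$.

Take any word $u$. If $b$ wins $\{a,b\}$ after $Xu$, the right half of (2) shows that she wins it after $Ra^{j+1}b^nu$. If she loses it after $Xu$, the left half shows that she loses it there too. $\Box$

### 4.3 Rewinding the run

For a word $x$, let $h(x)$ be its number of $a$'s minus its number of $b$'s.

**Lemma 5.** *Let $X_0,X_1,\dots,X_p$ be the ends of turns of the same kind $ab^nc$, in increasing order, with $h(X_q)\ge h(X_0)$ for all $q$. Then the sequence $E^{|X_0|}$ can be continued in one of the following ways.*

1. *Using at most $|X_p|$ items in all, the envy of $c$ for $b$ rises by at least $p$.*
2. *For every $j$, using at most $(j+1)|X_p|$ items in all, the envy of $b$ for $a$ rises by at least $j$.*

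**Proof.** Call a continuation *simple* if each of its items is a single letter, $\{a,b\}$ or $B$. Write $x\succeq_a^*y$ for the relation $x\succeq_ay$ restricted to simple continuations. Observation 1(1) also holds for $\succeq_a^*$ when $\psi$ is simple. If $x\equiv_{ab}y$ and $x\equiv_{bc}y$, then every simple continuation has the same winners after $x$ as after $y$, by induction on its length.

Write $X_q=R_qb^n$. Lemma 2 gives $X_0\succeq_aR_0$. So, for every $M$,
$$X_0\,a^MB^n\;\succeq_a\;R_0\,a^MB^n\;\succeq_a^*\;X_0, \tag{3}$$
where the second step is Lemma 4.

Let $M_q$ be the number of $a$'s in the run between $X_{q-1}$ and $R_q$. Define sequences of items by
$$W_0=X_0,\qquad W_q=W_{q-1}\,a^{M_q}B^n .$$
Note that $|W_q|\le|X_q|$. We claim that
$$X_q\;\succeq_a\;W_q\;\succeq_a^*\;X_0 . \tag{4}$$
This is trivial for $q=0$. Suppose it holds for $q-1$. Then $W_q\succeq_a^*X_0a^{M_q}B^n$, and (3) gives the right half of (4). Also, by Lemma 3,
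$$R_q\;\succeq_a\;X_{q-1}a^{M_q}\;\succeq_a\;W_{q-1}a^{M_q}. \tag{5}$$
Append $B^n$ to both ends of (5). The word of winners of $R_qB^n$ is $X_q$, which gives the left half of (4).

Suppose first that $b$ wins every item $B$ in $W_p$. Agent $c$ likes these $pn$ items and receives nothing after $X_0$. This is the first alternative.

Otherwise, for some $q\geq 1$, the last $n$ items of $W_q$ have a word of winners $v\in\{b,c\}^n$ with at most $n-1$ letters $b$. Append the word $v$ to both ends of (5). As $W_{q-1}a^{M_q}v$ has the same winners as $W_q$, we obtain $R_qv\succeq_aW_q\succeq_a^*X_0$. Writing $R_q=X_0y$, this says that
$$X_0\,yv\;\succeq_a^*\;X_0 .$$
Appending copies of $yv$ and chaining, we get $X_0(yv)^s\succeq_a^*X_0$ for every $s\ge0$.

Consider any occurrence of $a$ in $y$, preceded in $y$ by the word $y'$. Since $X_0y'a$ is a prefix of the run, $a$ wins $\{a,b\}$ after $X_0y'$. She therefore also wins it after $X_0(yv)^sy'$.

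Now continue $E^{|X_0|}$ with $(yv)^j$, but replace every letter $a$ by the item $\{a,b\}$. We have just shown that $a$ wins all these items, so the winners are exactly $(yv)^j$. Agent $b$ likes every item that $a$ receives. Each copy of $yv$ thus raises her envy for $a$ by
$$h(yv)\;\ge\;h(yb^n)+1\;=\;h(X_q)-h(X_0)+1\;\ge\;1 .$$
This is the second alternative. $\Box$

It remains to find many turns that satisfy the hypothesis of Lemma 5.

**Lemma 6.** *If envy vanishes then, after renaming the agents, there are ends $X_0,X_1,\dots$ of turns of one kind $ab^nc$, in increasing order, and a constant $C$, such that $h(X_q)\ge h(X_0)$ for all $q$, and $|X_p|\le Cp$ for infinitely many $p$.*

**Proof.** We use two facts.

*Fact A.* For $t\ge t_0$, if copies of $\{a,b\}$ arrive after $w_t$, their winners are the remaining letters of the run with the $c$'s deleted. Indeed, if the next letter of the run is $a$ or $b$, that agent wins the item. If it is $c$, then $w_t\equiv_{ab}w_{t+1}$ by Lemma 2.

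*Fact B.* Let $X=Rb^n$ be the end of a turn $ab^nc$, and let $R'$ be a prefix of the run extending $R$. Then $a$ wins at least as many items of $\{a,b\}^s$ after $R'b^n$ as after $X$. Indeed, Lemmas 3 and 4 give $R'b^n\succeq_aRa^Mb^n\equiv_{ab}X$ for a suitable $M$.

*Step 1: some kind of turn is frequent.* Say that $j$ is *capped* by $i$ if stretches of the run without an $i$ contain a bounded number of $j$'s. This relation is transitive.

A turn $ab^nc$ implies that $b$ is capped by $a$. To see this, let $d$ be the number of $b$'s between its end $X$ and the next $a$. Suppose that some later prefix $R'$ is followed by $n+d+1$ letters $b$ before the next $a$. By Fact A, $a$ wins none of $\{a,b\}^{d+1}$ after $R'b^n$, but wins one of them after $X$. This contradicts Fact B.

Take any turn, and name the agents so that it is $ab^nc$. The stretch from its last $b$ to the next $a$ contains a turn that finishes with that $a$. If this turn starts with $c$, then $b$ is capped by $c$. If it starts with $b$, then $c$ is capped by $b$, and hence by $a$. In either case, some letter is capped by both of the others.

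Every stretch after $t_0$ with enough copies of this letter therefore contains a turn. As the letter has density $1/3$, there is a $\delta>0$ such that $w_t$ contains at least $\delta t$ disjoint turns for all large $t$. At least half of them have length at most $2/\delta$, and these are of finitely many kinds. Hence one kind occurs a linear number of times in $w_t$ for infinitely many $t$. Rename the agents so that it is $ab^nc$, and let $X_0,X_1,\dots$ be the ends of all turns of this kind. Then $|X_p|=O(p)$ along an infinite set of indices $p$.

*Step 2: $h$ is bounded below along the run.* If $h(X_q)$ decreased strictly with every $q$, then $h(X_p)\le h(X_0)-p$. This is impossible, since $h(w_t)=o(t)$. So $h(X_{q+1})\ge h(X_q)$ for some $q$.

Delete the $c$'s from the run after $X_q$, and let $H(s)$ be the value of $h$ on the first $s$ remaining letters. Let $P\ge1$ be the number of these letters that lie within $X_{q+1}$, so that $H(P)\ge0$. Facts A and B give
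$$H(P+s)-H(P)\;\ge\;H(s)\qquad\text{for all } s\ge0.$$
Thus $H(s+P)\ge H(s)$ for all $s$, and so $H$ is never below $-P$.

Finally, choose an index at which $h(X_q)$ is least, and drop the earlier turns. $\Box$

**Proof of Theorem 2.** Suppose that envy vanishes. By Lemma 1, we may take the mechanism to be plain. Apply Lemma 5 to the turns given by Lemma 6. If the second alternative holds for some $p$, then envy is at least $j-O(1)$ on $O(j)$ items, for every $j$. If not, the first alternative holds for every $p$. Envy is then at least $p-O(1)$ on at most $Cp$ items, for infinitely many $p$. Both cases contradict vanishing envy. $\Box$

Theorems 1 and 2 together give the impossibility for the usual axioms.

**Theorem 3.** *With $k\ge3$ agents and 0/1 utilities, a deterministic live mechanism does not have vanishing envy if it is strategy-proof and non-bossy, or if it is strongly group strategy-proof. In particular, it is not bounded envy free.*

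## 5 Knowing the number of items

Theorem 2 lets the mechanism know $m$, but its proof may use instances in which $\ell$ is far smaller than $m$. If unwanted items are simply skipped, we also obtain a polynomial bound in $m$ for mechanisms that are tuned to a known horizon.

**Theorem 4.** *Let $k\ge3$ and let utilities be 0/1. Consider a deterministic, non-wasteful, monotone mechanism for $m$ items that ignores losing bids, and whose decisions depend only on the sequence of wanted items so far. Its worst case envy is $\Omega(m^{1/5})$, with an absolute implied constant.*

**Proof.** The mechanism is plain on sequences of length at most $m$. Suppose its envy is at most an integer $K\ge1$, and that $m$ exceeds a large constant times $K^5$.

Letter counts in any prefix of the run differ by at most $K$. So a stretch that misses one letter contains each other letter at most $2K$ times. We can thus take $t_0=4K+1$, and every later block of $4K+1$ letters contains a turn with $n\le2K$.

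Classify turns by their kind $(i,j,l,n)$, and by the number of $i$'s minus the number of $j$'s in their end. There are at most $12K(2K+1)$ classes. Hence the first $O(K^4)$ letters contain $2K+2$ turns of one class.

Apply Lemma 5 with $p=j=2K+1$. For these values, its proof and those of Lemmas 2 to 4 consult the mechanism only on sequences of length $O(j|X_p|)=O(K^5)$. Every envy is at least $-K$ after $E^{|X_0|}$. In either alternative, some envy rises to at least $K+1$, a contradiction. $\Box$

## 6 Relaxing the assumptions

Each hypothesis of Theorem 2 is needed.

**Theorem 5.** *With 0/1 utilities, a deterministic mechanism can be bounded envy free if we drop any one of the following: at least three agents, monotonicity, ignoring losing bids, liveness, or allocating online.*

**Proof.** *Monotonicity.* BALANCED LIKE with a fixed tie-breaking order is non-wasteful and ignores losing bids. When $j$ last received an item that $i$ likes, $j$ had no more items than $i$. So envy is at most 1.

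*Three agents.* With two agents, this mechanism is also monotone, by a deterministic version of the argument of Aleksandrov *et al.* Subtract the item counts without some bid from the counts with it, listing the bidder first. Just after that item, the difference is $(0,0)$, $(1,0)$ or $(1,-1)$. A later item either leaves the difference unchanged, takes $(1,-1)$ to $(0,0)$, or exchanges $(1,0)$ and $(0,1)$. The first coordinate is never negative.

*Ignoring losing bids.* For each set $S$ of agents, keep a separate rota for the items whose set of bidders is exactly $S$. Withdrawing a bid removes one item from one of the bidder's rotas and leaves her other rotas unchanged. The mechanism is therefore monotone. Each rota containing both $i$ and $j$ adds at most 1 to the envy of $i$ for $j$, so envy is at most $2^{k-2}$.

*Liveness.* Discard everything.

*Allocating online.* Among allocations that give items only to bidders, maximise the Nash welfare and break ties lexicographically by utilities. Halpern *et al.* [2020] prove that, with 0/1 utilities, this rule is strategy-proof, Pareto efficient and envy free up to one item. Break any remaining ties by a fixed order on allocations. Withdrawing a losing bid then removes some competing allocations but not the chosen one, so losing bids are ignored. $\Box$

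The rota mechanism is not strategy-proof. An agent can bid for an item that she does not like so as to use up another agent's turn.

Determinism is also needed for the conclusion about vanishing envy. LIKE is a lottery over deterministic mechanisms that are strategy-proof and ignore losing bids. For fixed $k$, its expected envy on any instance is $O(\sqrt\ell)$. Theorem 2 shows that no deterministic mechanism of this kind can match it.

Such lotteries cannot, however, be bounded envy free ex post when $k\ge3$. Fix any bound, and any lottery over mechanisms satisfying the hypotheses of Theorem 2. Each mechanism exceeds the bound on some instance. As there are only countably many instances, the lottery exceeds the bound with positive probability on one of them.

## 7 Related work

The closest results are those of Aleksandrov *et al.* [2015], who show that BALANCED LIKE is strategy-proof for two agents with 0/1 utilities but not for three. Aleksandrov and Walsh [2019a] characterise the strategy-proof online mechanisms for general additive utilities as the memoryless step mechanisms. Their argument gives one item a much larger utility than the others. It does not apply to 0/1 utilities, where the two agent case shows that memory can be used safely. Their impossibility for utilities with 0/1 marginals [2019b] uses non-additive utilities.

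Without incentive constraints, Benadè *et al.* [2018] achieve vanishing envy deterministically for all utilities in $[0,1]$. Freeman *et al.* [2018] and Fikioris *et al.* [2021] study the manipulation of dynamic max-min fairness, a divisible relative of BALANCED LIKE. Zahedi and Freeman [2026] consider incentives together with a fairness axiom based on the repayment of lent resources. Our result depends on indivisibility, since splitting every item equally between its bidders is deterministic, strategy-proof and envy free.

Offline, 0/1 utilities permit deterministic mechanisms that are strategy-proof, efficient and envy free up to one item [Halpern *et al.*, 2020; Babaioff *et al.*, 2021]. Babaioff and Manaker Morag [2024] show that strategy-proofness, non-bossiness and neutrality rule out fairness offline, but on much richer preference domains. We do not assume neutrality or any symmetry between agents.

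The no-show paradox comes from voting theory [Fishburn and Brams, 1983; Moulin, 1988]. Using Ramsey's theorem to make an algorithm order invariant, as in Lemma 1, is a standard technique that goes back at least to Yao [1981].

## 8 Conclusions

With three agents and 0/1 utilities, a deterministic live mechanism that ignores losing bids must either reward some withheld bid or give up vanishing envy. Table 1 summarises the position.

| Deterministic mechanism | online | live | monotone | ignores losing bids | envy |
|---|---|---|---|---|---|
| BALANCED LIKE, $k=2$ | ✓ | ✓ | ✓ | ✓ | $\le1$ |
| BALANCED LIKE, $k\ge3$ | ✓ | ✓ | × | ✓ | $\le1$ |
| separate rotas | ✓ | ✓ | ✓ | × | $\le2^{k-2}$ |
| discard everything | ✓ | × | ✓ | ✓ | $0$ |
| maximum Nash welfare | × | ✓ | ✓ | ✓ | $\le1$ |
| **any, $k\ge3$** | ✓ | ✓ | ✓ | ✓ | **not $o(\ell)$** |

*Table 1: Overview of results for 0/1 utilities.*

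A food bank that wants a deterministic rule with small envy, and no reward for staying silent, must therefore let unsuccessful requests affect its decisions.

Two questions remain open here. We have not shown that non-bossiness can be dropped from Theorem 3, so a deterministic, bossy mechanism might be strategy-proof and bounded envy free. Also, the constant $\epsilon$ in Theorem 2 depends on the mechanism, and we do not know the best exponent in Theorem 4.
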